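# Filtering by Maximum ULP for Fused Multiply-Add Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtering by maximum ULP bounds the operands of a floating-point operation from the interval of its result alone. Bagnara, Carlier, Gori and Gotlieb developed it for the four basic operations. We extend their optimal bound for addition to the fused multiply-add $z=[xy+w]$, where $x,w,z$ have binary precision $p\ge24$ and $y$ has precision $q\le p$. Addition is the case $q=1$. The interval of $z$ may contain subnormals, but no zero, infinity or overflow result. Operand exponents are unbounded, and every IEEE 754 rounding direction is allowed.

We determine the optimal bounds on $w$ for every $q$. They have a closed form when $2q\le p+1$, and are computable in polynomial time when $q\le p/2+O(\log p)$. For any fixed $0<\gamma<1$, computing them is NP-hard under randomized reductions when $q\ge p/2+p^\gamma$. Nevertheless, a closed form within relative error $8\cdot2^{-p/3}$ always exists. For $q=p$ and intervals on all operands, we give a correct filter that uses a constant number of exact operations. Each bound it returns is supported by an exact solution, after a relative perturbation of the operands by at most $80\cdot2^{-p/3}$.

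**Key words:** software verification; floating-point numbers; constraint solving; fused multiply-add

## 1. Introduction

Constraint-based verification of numerical programs depends on narrowing the intervals of floating-point variables without losing solutions. Reasoning over the reals misses an important restriction: two very large floats cannot cancel to a very small nonzero number. Marre and Michel (2010) turned this restriction into a filter for addition and subtraction. Bagnara et al. (2016) corrected the filter, proved its optimality with subnormals included, and gave analogues for multiplication and division. They call the technique *filtering by maximum ULP*.

IEEE 754 also requires the *fused multiply-add* (FMA), which evaluates $xy+w$ with a single rounding. It is routinely used to compute residuals, so heavy cancellation is common. The existing filters cannot be applied by splitting an FMA into a product and a sum, because the extra rounding changes the solutions.

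### 1.1. An Example

Consider the following single precision fragment.

```c
float z = fmaf(x, y, w);
if (z >= 1.0F && z <= 2.0F && w > 1.0e15F)
  ...
```

The guarded statement is reachable over the reals. Over the floats it is dead code: we will see that $z\in[1,2]$ forces $w\le2^{49}-2^{38}+2^{25}<10^{15}$, and that this bound is attained. The filter for addition would instead infer $w\le2^{25}$, which is incorrect for an FMA.

### 1.2. Contribution and Plan of the Paper

Let $y$ have precision $q$ and the other variables precision $p\ge\max\{q,24\}$. Under the assumptions on exponents and result intervals stated in the abstract, we obtain:

1. the optimal bounds on $w$ for every $q$, which for $q=1$ are those of Theorems 1 and 2 of Bagnara et al. (2016) (Theorem 1);
2. an exact closed form when $2q\le p+1$, and otherwise a closed form with relative error at most $2^{3-p/3}$ (Theorem 2);
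3. NP-hardness of the exact bounds, under randomized reductions, once $q\ge p/2+p^\gamma$, which places the threshold of tractability at $q/p=1/2$ (Theorem 3);
4. for $q=p$, a proof that real feasibility and one inequality on exponents guarantee an exact solution within relative distance $80\cdot2^{-p/3}$, and a resulting filter for intervals on all operands (Theorems 4 and 5).

Section 2 fixes notation and Section 3 recalls the bound for addition. Section 4 contains the results. Section 5 compares them with earlier work, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1. IEEE 754

Let $\mathbb F$ be a binary IEEE 754 format, subnormals included, with precision $p$, maximum exponent $e_{\max}$ and largest finite element $f_{\max}$. **We assume $p\ge24$ throughout.** We write $[v]$ for the rounding of a real $v$ to $\mathbb F$ under a fixed choice among the five standard rounding directions. All five are monotone.

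### 2.2. Notation

The floats of precision $q$ with unbounded exponent are
$$\mathbb F_q=\{m2^e : m,e\in\mathbb Z,\ |m|<2^q\}.$$
For a real $t\ne0$, put $e_t=\lfloor\log_2|t|\rfloor$ and $\operatorname{ulp}_q(t)=2^{e_t+1-q}$. For a nonzero float $t$, let $\operatorname{lsb}(t)$ be the greatest power of two of which $t$ is an integer multiple. The predecessor of a positive $t$ in $\mathbb F_p$ is $t^-$. Intervals of floats are written $\mathbf x=[\underline x,\overline x]$.

A nonempty interval $\mathbf z$ of $\mathbb F$ is **regular** if its elements are finite, nonzero and of one sign, and no real of magnitude at least $2^{e_{\max}+1}$ rounds into it. The last condition only excludes $\pm f_{\max}$, under the directions that round overflows to that value. We put
$$J=\{v\in\mathbb R:[v]\in\mathbf z\}.$$
This is a real interval, and $\overline J$ denotes its closure.

Fix $1\le q\le p$ and a regular $\mathbf z$. A **solution** is a triple
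$$(x,y,w)\in\mathbb F_p\times\mathbb F_q\times\mathbb F_p\qquad\text{with}\qquad xy+w\in J.$$
Unbounded operand exponents are also the convention of Bagnara et al. (2016) for addition. A bound that holds for all solutions holds in particular for machine operands.

## 3. Background on Filtering

### 3.1. Interval-Based Consistency

An *indirect projection* narrows the interval of an operand. It is *correct* if it discards no solution, and *optimal* if, in addition, both of its bounds are attained. Classical projections use the intervals of all the other variables. Filtering by maximum ULP needs only $\mathbf z$, so it also works when the other operands are unconstrained.

### 3.2. The Marre-Michel Property

The element of $\mathbf z$ that matters is the one denoted $\mu_\oplus(\mathbf z)$ by Bagnara et al. (2016). We use the following description of it.

**Lemma 1.** *A regular interval $\mathbf z$ has a unique element $\mu$ with greatest $\operatorname{lsb}$. If $L=\operatorname{lsb}(\mu)$, then $J\subseteq(\mu-L,\mu+L)$.*

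*Proof.* Let $\mu$ be any element with greatest $\operatorname{lsb}$. Both $\mu-L$ and $\mu+L$ are multiples of $2L$. Each is zero, a finite nonzero element of $\mathbb F$, or $\pm2^{e_{\max}+1}$. By regularity and the choice of $\mu$, neither belongs to $J$. Since $J$ is an interval containing $\mu$, the inclusion follows, and so does uniqueness. ∎

From now on we write
$$\mu=cL,\qquad\alpha=(2^p-1)L,$$
where $c$ is odd and $|c|<2^p$. We will use two facts repeatedly.

- **(F1)** The only multiple of $L$ in $J$ is $\mu$. Thus $J$ contains no multiple of $2L$. Also, $|v|<2^pL$ for all $v\in J$.
- **(F2)** If $w\in\mathbb F_p$ and $|w|\ge2^{p+j-1}L$, then $w$ is a multiple of $2^jL$. In particular, $|w|>\alpha$ implies that $|w|\ge2^pL$ and that $w$ is a multiple of $2L$.

In this notation, the optimal upper bound of Bagnara et al. (2016) on an addend is $\max\{\alpha,\mu+\alpha\}$.

## 4. Filtering by Maximum ULP on Fused Multiply-Add

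### 4.1. Motivating Example

Let $p=24$ and $\mathbf z=[1,2]$, so that $\mu=L=2$ and $c=1$. The optimal bounds given by Theorem 1 are as follows.

| Precision of $y$ | Least $w$ | Greatest $w$ |
|---|---|---|
| $q=1$ (addition) | $-(2^{25}-2)$ | $2^{25}$ |
| $q=11$ (half) | $-(2^{36}-2^{25}-2^{12})$ | $2^{36}-2^{25}-2^{23}+2^{13}$ |
| $q=24$ (single) | $-(2^{49}-2^{26})$ | $2^{49}-2^{38}+2^{25}$ |

In the second row, both bounds are attained with a $y$ whose significand consists of ones. The upper bound in the third row is attained by
$$x=-2(2^{24}-4095),\qquad y=2^{24}-4097.$$
It comes from the factorization $2^{24}-1=4095\cdot4097$. We will see that factorizations begin to matter when $q$ passes $p/2$.

### 4.2. The Maximum ULP Property

**Proposition 1.** *Let $(x,y,w)$ be a solution.*

1. *If $xy\ne0$, and $q\ge2$ or $|w|>\alpha$, then $\operatorname{ulp}_p(x)\operatorname{ulp}_q(y)\le L$.*
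2. *In all cases, $|w|\le2^q\alpha$.*

*Proof.* (1) Let $g=\operatorname{ulp}_p(x)\operatorname{ulp}_q(y)$ and suppose $g\ge2L$. Then $xy$ is a multiple of $2L$, so by (F1) $w$ is not. By (F2), $|w|\le\alpha$. Hence
$$2^{p+q-1}L\le2^{p+q-2}g\le|xy|\le|xy+w|+|w|<2^{p+1}L,$$
which forces $q=1$. This contradicts the hypothesis.

(2) We may assume $|w|>\alpha$. Then $w$ is a multiple of $2L$, so $xy\ne0$ by (F1). Part 1 gives
$$|w|<2^pL+(2^p-1)(2^q-1)L=2^q\alpha+L.$$
As $w$ is a multiple of $L$, the claim follows. ∎

### 4.3. Products with Prescribed Trailing Bits

To approach this bound we need significands of prescribed approximate size whose product has prescribed trailing bits. The next lemma provides them. Its proof is a 2-adic adaptation of the greedy argument of Bambah and Chowla (1947) for sums of two squares.

**Lemma 2.** *Let $n\ge0$ and $k\ge2$ be integers, let $a$ be odd, and put $h=\max\{1,2^{n-k-2}\}$. For all reals $\xi,\eta$ there are integers $X,Y$ with*
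$$XY\equiv a\pmod{2^n},\qquad|X-\xi|\le4^{k+1}+3h,\qquad|Y-\eta|\le h.$$

*Proof.* If $n\le2k+3$, take an odd $Y$ within $1$ of $\eta$. Then solve the congruence with $|X-\xi|\le2^{n-1}\le4^{k+1}$.

Let $n\ge2k+4$. Recall that an integer congruent to $1$ modulo $8$ is a square modulo every power of two. Choose $m\in\{\pm1,\pm3\}$ with $ma\equiv1\pmod8$. The congruence
$$\sigma^2\equiv ma+4^k\pmod{2^{2k+3}}$$
is then solvable, and remains true when $\sigma$ changes by a multiple of $2^{2k+2}$. Choose a root with $|2\sigma-(\xi+m\eta)|\le2^{2k+2}$.

We have $\sigma^2-ma=4^ku$ with $u\equiv1\pmod8$, so there is $\rho$ with $\rho^2\equiv u\pmod{2^n}$. As $m$ is odd, we can choose $Y$ with
$$mY\equiv\sigma+2^k\rho\pmod{2^{n-k-1}},\qquad|Y-\eta|\le2^{n-k-2}.$$
Put $X=2\sigma-mY$ and $d=mY-\sigma$. Then $d=2^k\rho+2^{n-k-1}j$ for an integer $j$. Since $2(n-k-1)\ge n$, we get $d^2\equiv4^ku\pmod{2^n}$. Therefore
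$$mXY=\sigma^2-d^2\equiv ma\pmod{2^n},$$
and $m$ can be cancelled. Finally, $X-\xi=(2\sigma-\xi-m\eta)-m(Y-\eta)$ gives the bound on $X$. ∎

The construction takes polynomial time, because the square roots are obtained by Hensel lifting. For $k=\lfloor(n-2)/3\rfloor$, checking the three residues of $n$ modulo $3$ gives
$$2^{n-k-2}\le2^{(2n-2)/3},\qquad4^{k+1}+3\cdot2^{n-k-2}<3\cdot2^{2n/3}.\tag{1}$$

**Corollary 1.** *For all integers $n\ge0$ and $a$, and all reals $\xi,\eta$, there are integers $X,Y$ with $XY\equiv a\pmod{2^n}$ and $|X-\xi|,|Y-\eta|\le3\cdot2^{2n/3}$.*

*Proof.* For odd $a$ we can achieve errors at most $3\cdot2^{2n/3}$ in $X$ and $2^{2n/3}$ in $Y$. For $n\ge8$ this follows from Lemma 2 and (1). For $n\le7$ it follows from the first paragraph of the proof of Lemma 2, since $2^{n-1}\le3\cdot2^{2n/3}$.

In general, write $a\equiv2^ja'\pmod{2^n}$ with $a'$ odd and $0\le j\le n$. Apply the odd case to $a'$, modulo $2^{n-j}$, at the point $(\xi/2^{\lfloor j/2\rfloor},\eta/2^{\lceil j/2\rceil})$, and scale back. The errors are at most $3\cdot2^{j/2+2(n-j)/3}$ and $2^{(j+1)/2+2(n-j)/3}$. Both are within the stated bound. ∎

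### 4.4. Optimal Upper and Lower Bounds

Let $\overline\delta_q(\mathbf z)$ and $\underline\delta_q(\mathbf z)$ be the greatest and least values of $w$ over all solutions. Negating $x$ and $w$ and mirroring the rounding direction gives $\underline\delta_q(\mathbf z)=-\overline\delta_q(-\mathbf z)$. It therefore suffices to study the upper bound.

**Definition 1.** For odd $c$, let $r$ be the least positive residue of $-c$ modulo $2^q$, and let
$$M(c)=\max\{XY : X,Y\in\mathbb Z,\ 0<X<2^p,\ 0<Y<2^q,\ XY\equiv-c\pmod{2^q}\}.$$

**Lemma 3.**

1. *$M(c)\ge(2^p-r)(2^q-1)$, with equality if $2q\le p+1$.*
2. *Every maximizing pair has $Y>2^q-1-2^{2q-p}$.*
3. *If $2q>p+1$, then $M(c)\ge(1-7.5\cdot2^{-p/3})\,2^{p+q}$.*

*Proof.* For $Y=2^q-1$, the greatest admissible $X$ is $2^p-r$. This gives the inequality in (1). A maximizing pair thus satisfies
$$2^pY>M(c)>2^p(2^q-1)-2^{2q},$$
which is (2). If $2q\le p+1$, then $Y>2^q-3$. Since $Y$ is odd, $Y=2^q-1$, and equality holds in (1).

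For (3), put $k=\lfloor(p-2)/3\rfloor$, $h=2^{q-k-2}\ge1$ and $H=3\cdot2^{2p/3}$. Inequalities (1), with $n=p$, give $4^{k+1}+3h\le H$ and $h\le2^{q-(p+2)/3}$. Apply Lemma 2 with $n=q$, $a=-c$ and $(\xi,\eta)=(2^p-H,2^q-h)$. The resulting $X\in[2^p-2H,2^p]$ and $Y\in[2^q-2h,2^q]$ are positive and odd, hence admissible. Moreover,
$$XY\ge2^{p+q}\bigl(1-(6+2^{1/3})2^{-p/3}\bigr).\qquad∎$$

Since $p\ge24$, Lemma 3 implies
$$M(c)=2^p-1\ \ (q=1),\qquad M(c)\ge3(2^p-3)\ \ (q=2),\qquad M(c)\ge2^{p+q-1}+2^p\ \ (q\ge3).\tag{2}$$
For the last inequality it suffices that $M(c)/2^{p+q}\ge5/8$. This ratio is at least $(7/8)^2$ when $2q\le p+1$, and at least $1-7.5/256$ otherwise.

**Theorem 1.** *For every $1\le q\le p$, every rounding direction and every regular interval $\mathbf z$,*
$$\overline\delta_q(\mathbf z)=\max\{\alpha,\ \mu+M(c)L\},$$
*with one exception: if $q=2$ and $c=1-2^p$, then $\overline\delta_q(\mathbf z)=2\alpha$.*

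*If $\overline\delta_q(\mathbf z)\le f_{\max}$, the bound is attained with $x,w\in\mathbb F$ and $y$ a positive integer at most $2^q$.*

*Proof.* Put $w^*=\mu+M(c)L$.

*The bound is attained.* The integer $c+M(c)$ is a multiple of $2^q$ of magnitude at most $2^q(2^p-1)$, so $w^*\in\mathbb F_p$. If $X,Y$ realize $M(c)$, then $(-XL,Y,w^*)$ is a solution, with exact result $\mu$.

By (2), $w^*<\alpha$ can hold only if $q=1$ and $\mu<0$. In that case $((\mu-\alpha)/2,\,2,\,\alpha)$ is a solution. In the exceptional case $\mu=-\alpha$, so $(-\alpha,3,2\alpha)$ is a solution; here $2\alpha>w^*=(2^{p+1}-8)L$.

In all these solutions, $x$ and $w$ are multiples of $L$ and $|x|\le\alpha$. This gives the last assertion of the theorem.

*The bound is correct.* Suppose a solution has $w$ above the stated value. Then $w>\alpha$ and $w>w^*$. By (F1) and (F2), $w$ is a multiple of $2L$ and $xy<0$. By Proposition 1,
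$$xy=-XYg,$$
with integers $0<X<2^p$, $0<Y<2^q$ and a power of two $g\le L$.

If $g\le L/2$, then Lemma 1 and (2) give
$$w<\mu+L+\tfrac12(2^p-1)(2^q-1)L\le w^*,$$
a contradiction. So $g=L$, and (F1) yields $xy+w=\mu$. Thus $w=(c+XY)L$ with $XY>M(c)$. By Definition 1, $w$ is not a multiple of $2^qL$. We show that this is impossible.

- If $q=1$, we already know that $w$ is a multiple of $2L$.
- If $q\ge3$, then $w>w^*\ge2^{p+q-1}L$ by (2). By (F2), $w$ is a multiple of $2^qL$.
- If $q=2$, then $XY$ is odd and exceeds $3(2^p-3)$, so $XY=3(2^p-1)$. In the exceptional case this gives $w=2\alpha$, contrary to assumption. Otherwise $c\ge3-2^p$, so $w\ge2^{p+1}L$, and (F2) makes $w$ a multiple of $4L$. ∎

For $q=1$ the products $xy$ range over exactly $\mathbb F_p$, so the constraint is an addition. Theorem 1 then gives $\max\{\alpha,\mu+\alpha\}$, the bound recalled in Section 3.2.

### 4.5. The Cost of the Optimal Bounds

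**Theorem 2.** *Let $\mathbf z$ be regular.*

1. *If $2q\le p+1$, then, outside the exceptional case of Theorem 1,*
$$\overline\delta_q(\mathbf z)=\max\{\alpha,\ \mu+(2^p-r)(2^q-1)L\}.$$
2. *For every $q$, the integer $\overline\delta_q(\mathbf z)/L$ is computable from $c$ in $2^{\max\{0,2q-p\}}p^{O(1)}$ bit operations.*
3. *If $2q>p+1$, then*
$$(1-2^{3-p/3})\,2^q\alpha\le\overline\delta_q(\mathbf z)\le2^q\alpha,$$
*and a solution with $w$ in this range can be constructed in polynomial time.*

*Proof.* Part 1 follows from Theorem 1 and Lemma 3(1). For part 2, enumerate the odd $Y$ allowed by Lemma 3(2). For each of them, one inversion modulo $2^q$ gives the greatest admissible $X$.

In part 3, the upper estimate is Proposition 1. The pair $X,Y$ constructed for Lemma 3(3) gives the solution $(-XL,Y,(c+XY)L)$, and
$$c+XY\ge2^{p+q}\bigl(1-7.5\cdot2^{-p/3}-2^{-q}\bigr).$$
The lower estimate follows from $2^{-q}\le2^{-p/2}\le2^{-p/3}/16$. ∎

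Part 1 covers every pair $q<p$ among the standard precisions $11,24,53,113$. When the bound is at most $f_{\max}$, its evaluation needs only bit manipulations and one exact FMA in the format $\mathbb F$. Part 2 gives polynomial time up to $q=p/2+O(\log p)$. The next theorem shows that this range cannot be extended much.

**Theorem 3.** *Fix $0<\gamma<1$ and an integer function $q(p)$, computable in time polynomial in $p$, with $p/2+p^\gamma\le q(p)\le p$ for all large $p$. Consider formats with $e_{\max}\ge2p$. Suppose that, for integers $0<|\mu|<2^p$, the value $\overline\delta_{q(p)}([\mu,\mu])$ can be approximated within relative error $2^{-p/2-p^\gamma}$ in time polynomial in $p$. Then $\mathrm{NP}=\mathrm{ZPP}$.*

*Proof.* See the Appendix.

### 4.6. Filtering with Intervals on All Operands

In this section $q=p$, and we put
$$\varepsilon=80\cdot2^{-p/3},\qquad E=\log_2L+2p-2.$$
By Proposition 1, every solution with $xy\ne0$ satisfies $e_x+e_y\le E$. The following converse says that, up to a relative perturbation of $\varepsilon$, the discreteness of $x$ and $y$ imposes no other restriction. The interval $\mathbf z$ is not perturbed, and may be a single float.

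**Theorem 4.** *Let $\mathbf z$ be regular. Let $\xi,\eta>0$ be real and $\omega\in\mathbb F_p$, with*
$$\xi\eta+\omega\in\overline J\qquad\text{and}\qquad e_\xi+e_\eta\le E.$$
*Then there is a solution $(x,y,w)$ with*
$$|x-\xi|\le\varepsilon\xi,\qquad|y-\eta|\le\varepsilon\eta,\qquad|w-\omega|\le\varepsilon|\omega|.\tag{3}$$

*Proof.* See the Appendix.

Now let $\mathbf x,\mathbf y,\mathbf w$ be intervals with endpoints in $\mathbb F_p$ and $\underline x,\underline y>0$. Arbitrary intervals of finite machine numbers reduce to this case. Split $\mathbf x$ and $\mathbf y$ by sign, and mirror $\mathbf w$, $\mathbf z$ and the rounding direction when the product is negative. A zero factor leaves only the condition $w\in J$.

The region $e_\xi+e_\eta\le E$ is a staircase that may have many steps, but only eight of them are needed.

**Definition 2.** For an integer $i$, put
$$\overline x_i=\min\{\overline x,(2^{i+1})^-\},\qquad\overline y_i=\min\{\overline y,(2^{E-i+1})^-\},$$
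$$R_i=\{(\xi,\eta,\omega)\in\mathbb R^2\times\mathbf w:\ \underline x\le\xi\le\overline x_i,\ \ \underline y\le\eta\le\overline y_i,\ \ \xi\eta+\omega\in\overline J\}.$$
The **FMA filter** returns the bounding box of the union of the sets $R_i$ for which
$$i\in\{e_{\underline x},\,e_{\underline x}+1,\,e_{\overline x}-1,\,e_{\overline x}\}\quad\text{or}\quad E-i\in\{e_{\underline y},\,e_{\underline y}+1,\,e_{\overline y}-1,\,e_{\overline y}\}.$$

**Theorem 5.** *For regular $\mathbf z$, the FMA filter has the following properties.*

1. *It takes a number of exact arithmetic operations, comparisons, exponent manipulations and roundings that is bounded independently of the format and the intervals.*
2. *Its output contains every solution in $\mathbf x\times\mathbf y\times\mathbf w$.*
3. *If the output is nonempty, each of its six endpoints is the corresponding coordinate of a real point $(\xi,\eta,\omega)$ of the input box for which a solution satisfying (3) exists.*

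*Proof.* (1) Write $\overline J=[j_1,j_2]$. The set $R_i$ is empty if $\overline x_i<\underline x$ or $\overline y_i<\underline y$. Otherwise the products $\xi\eta$ over the rectangle fill $[\underline x\,\underline y,\overline x_i\overline y_i]$. The values of $\omega$ in $R_i$ are therefore the floats in
$$\mathbf w\cap[\,j_1-\overline x_i\overline y_i,\ j_2-\underline x\,\underline y\,].$$
If there are none, $R_i$ is empty. Otherwise let $\omega_-$ and $\omega_+$ be the least and the greatest. The extreme values of $\xi\eta$ on $R_i$ are
$$t_-=\max\{\underline x\,\underline y,\ j_1-\omega_+\},\qquad t_+=\min\{\overline x_i\overline y_i,\ j_2-\omega_-\}.$$
The extreme values of $\xi$ are $\max\{\underline x,t_-/\overline y_i\}$ and $\min\{\overline x_i,t_+/\underline y\}$, and symmetrically for $\eta$. This computation is done at most eight times.

(2) Let $(x,y,w)$ be such a solution. Double the first factor and halve the second for as long as both stay in their intervals. We reach a solution $(x',y',w)$ with $x'\ge x$ and $y'\le y$, for which $2x'>\overline x$ or $y'/2<\underline y$. Hence
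$$e_{x'}\in\{e_{\overline x}-1,e_{\overline x}\}\quad\text{or}\quad e_{y'}\in\{e_{\underline y},e_{\underline y}+1\}.$$
Since $e_{x'}+e_{y'}\le E$, this solution lies in $R_i$ both for $i=e_{x'}$ and for $i=E-e_{y'}$. So it belongs to the output. Scaling in the opposite direction gives a point $(x'',y'',w)$ of the output with $x''\le x$ and $y''\ge y$. A box containing both points contains $(x,y,w)$.

(3) Each endpoint is attained in some $R_i$, and every point of $R_i$ satisfies the hypotheses of Theorem 4. ∎

The solution in part 3 may lie slightly outside the input box. Its coordinates are machine numbers whenever they are zero or in the normal range.

### 4.7. Synthesis

The table summarizes the upper bounds on $w$ obtained from a regular $\mathbf z$ alone. Lower bounds follow by negation.

| Precision of $y$ | Bound | Quality and cost |
|---|---|---|
| $2q\le p+1$ | $\max\{\alpha,\mu+(2^p-r)(2^q-1)L\}$, or $2\alpha$ in the exceptional case | optimal, closed form |
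| $2<q\le p/2+O(\log p)$ | $\mu+M(c)L$ | optimal, polynomial time |
| $q\ge p/2+p^\gamma$ | $\mu+M(c)L$ | optimal, NP-hard under randomized reductions |
| $2q>p+1$ | $2^q\alpha$ | relative error at most $2^{3-p/3}$, closed form |

## 5. Discussion

Ziv et al. (2003) solved range constraints completely for addition and subtraction, and partially for multiplication and division. Gallois-Wong et al. (2020) obtained optimal indirect projections for addition by combining classical filtering with the Marre-Michel property. Andrlon et al. (2019) obtained optimal bounds for addition in constant time, for any radix and rounding mode. The case $q=1$ of our results is therefore known. Andrlon (2023) gave an efficient procedure for multiplication of normal binary numbers. Bagnara et al. (2022) gave correct projections for the four basic operations under all rounding modes.

Those results concern two-operand operations. We know of no earlier optimal or provably near-optimal indirect projection for the FMA. Theorem 5 is an approximate counterpart, for the FMA, of the optimality results for addition. Theorem 3 shows that an exact polynomial-time counterpart would imply $\mathrm{NP}=\mathrm{ZPP}$.

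The congruence $XY\equiv a\pmod m$ is surveyed by Shparlinski (2012). For $a$ coprime to $m$, Kloosterman sums give a solution in every square of side $m^{3/4+o(1)}$ (Theorem 13 there). For $q=p$, that would give only $2^{-p/4+o(p)}$ in Theorem 2(3). Corollary 1 reaches the exponent $2/3$ constructively when $m$ is a power of two, although it does not count the solutions. Hensel lifting was used earlier by Parks (2000) to construct hard rounding cases.

The proof of Theorem 3 encodes weights in the logarithms of primes. This device comes from the folklore randomized reduction showing that it is NP-hard to decide whether an integer has a divisor in a given interval. Here no operand interval is available, and the extremal property of $w$ has to select the divisor.

## 6. Conclusion

The optimal maximum ULP bound for addition is the first member of a family indexed by the precision $q$ of a multiplier. The bound keeps a closed form up to $q=(p+1)/2$, and becomes NP-hard under randomized reductions shortly afterwards. For the ordinary FMA, a constant number of exact operations still gives a correct filter with a guarantee of order $2^{-p/3}$.

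One gap remains for $q=p$. Relative error $O(2^{-p/3})$ is achievable and $2^{-p/2-p^\gamma}$ is hard, but we have not determined the best exponent between them. The effect of the filters on the running time of a complete solver also remains to be measured.

## Appendix. Technical Proofs

### Proof of Theorem 3

We use three published results.

- PARTITION is NP-complete: given positive integers $u_1,\dots,u_n$, decide whether $\sum\pm u_i=0$ for some choice of signs (Karp 1972).
- For $t^{2/3}\le h\le t$, the number of primes in $[t,t+h]$ is asymptotic to $h/\ln t$ as $t\to\infty$ (a consequence of Ingham 1937).
- Primality is decidable in polynomial time (Agrawal et al. 2004).

*Step 1: the bound as a factorization problem.* Put $s=p-q$. Let $N$ be odd with $2^{q-6}\le N\le2^{q-4}$, and take $\mu=-N$, so that $L=1$. Substituting $X=2^p-a$ and $Y=2^q-b$ in Theorem 1 gives
$$\overline\delta_q([\mu,\mu])=2^q(2^p-D),\qquad D=\min(a+2^sb-j).\tag{4}$$
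The minimum is over integers $0<a<2^p$, $0<b<2^q$ and $j$ with $ab=N+j2^q$. Necessarily $0\le j<2^p$.

If $j\ge1$, then
$$a+2^sb-j\ge2\sqrt{2^pj}-j\ge\sqrt{2^pj}\ge2^{p/2}.\tag{5}$$
If $j=0$, then $ab=N$ and
$$a+2^sb=V\cosh(\theta/2),\qquad\theta=\ln\frac{a}{2^sb},\qquad V=2\sqrt{2^sN}\in[2^{p/2-2},2^{p/2-1}].\tag{6}$$

*Step 2: construction of $N$.* Given $u_1,\dots,u_n$ with sum $S$, let $T=2^\tau$ be the least power of two exceeding both $8(n+1)(S+1)^2$ and a sufficiently large absolute constant. Choose a sufficiently large $p$, polynomial in the input length, with
$$p^\gamma\ge16(n+1)\tau.$$

For integers $m\ge8\tau$ and $0\le u\le S$, call a prime $P$ an *$(m,u)$-prime* if
$$1+u/T\le P/2^m\le1+u/T+T^{-2}.$$
The interval allowed for $P$ has length at least $2^{3m/4}$. Random sampling therefore finds such a prime in expected time polynomial in $m$. From $t-t^2/2\le\ln(1+t)\le t$ for $t\ge0$, we get
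$$|\ln P-m\ln2-u/T|\le(S+1)^2/T^2.\tag{7}$$

Put $m=\lfloor(q-s-5-16n\tau)/2\rfloor$. Since $q-s=2q-p\ge32(n+1)\tau$, we have $m\ge8\tau$. Let $N$ be the product of the following $2n+2$ primes, which need not be distinct:

- one $(8\tau,u_i)$-prime for each $i$;
- $n$ padding $(8\tau,0)$-primes;
- one $(m,0)$-prime and one $(m+s,0)$-prime.

Their exponents add up to $16n\tau+2m+s\in\{q-6,q-5\}$. Their errors in (7) add up to at most $1/(4T)$. As $(S+1)/T<\ln2$, it follows that $2^{q-6}\le N\le2^{q-4}$. Also, $N$ is odd.

*Step 3: the gap.* A factorization $N=ab$ distributes these primes between $a$ and $b$. By (7),
$$\theta=K\ln2+\frac1T\sum_i\pm u_i+\zeta,\qquad K\in\mathbb Z,\quad|\zeta|\le\frac1{4T},$$
where the sign of $u_i$ records which factor receives its prime.

Suppose the instance has no partition. Then $1\le|\sum\pm u_i|\le S$ for every factorization. If $K=0$, this gives $|\theta|\ge3/(4T)$. If $K\ne0$, then $|\theta|\ge\ln2-(S+1)/T>3/(4T)$. Since $V\cosh(3/(8T))<2^{p/2}$, (5) and (6) yield
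$$D\ge V\cosh\frac3{8T}.$$

Suppose instead that the index set $I$ is one side of a partition. Let $a$ be the product of the primes for $i\in I$, of $n-|I|$ padding primes, and of the $(m+s,0)$-prime. Then $K=0$ and $\sum\pm u_i=0$, so
$$D\le V\cosh\frac1{8T}.$$

These two thresholds differ by at least $V/(16T^2)\ge2^{p/2-2\tau-6}$. By (4), the assumed algorithm determines $D$ within $2^{p/2-p^\gamma}$. This is at most a quarter of the gap, since $p^\gamma\ge32\tau\ge2\tau+8$. The thresholds can be computed to the required accuracy in polynomial time. Hence PARTITION is decided without error in expected polynomial time. ∎

### Two Lemmas for Theorem 4

**Lemma 4.** *Every $v\in\overline J$ lies in the closure of an open interval contained in $J$ whose length is at least $2^{-p}|v|$.*

*Proof.* By symmetry, assume that $\mathbf z$ is positive. Regard $2^{e_{\max}+1}$ as the successor of $f_{\max}$. Consecutive nonnegative floats $f<f'$ satisfy $f'-f\ge2^{-p}f'$.

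The point $v$ lies in the closure of the set of reals that round to some $z\in\mathbf z$. If $z_0<z<z_1$ are consecutive, this closure is $[z_0,z]$, $[z,z_1]$ or $[(z_0+z)/2,(z+z_1)/2]$. In each case its length is at least $2^{-p}$ times its upper endpoint, and its interior is contained in $J$. ∎

The next lemma combines Dirichlet's approximation theorem with a standard second-difference argument.

**Lemma 5.** *Let $A,B\in[2^{p-1},2^p)$ and $N$ be reals with $AB/2-A/8\le N\le AB/2$. There are integers $X,Y$ with*
$$A-6\cdot2^{p/2}\le X\le A,\qquad N<XY<N+A/8.$$

*Proof.* Let $f(t)=N/t$ and $\kappa=f''(A)=2N/A^3$. Then
$$2^{-p-2}\le\kappa\le2^{2-p}\le2^{-22}.$$
The interval $U=[A-6\cdot2^{p/2},A]$ is contained in $[0.997A,A]$, so $\kappa\le f''\le1.1\kappa$ on $U$.

Put $X_0=\lfloor A\rfloor$. By Dirichlet's theorem there are integers $a$ and $1\le d\le16$ with $|df'(X_0)-a|\le1/16$. Put $\ell=\lceil\sqrt{2/\kappa}/d\rceil$. Then
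$$2d\ell\le2\sqrt{2/\kappa}+32\le6\cdot2^{p/2}-1,$$
so $X_0-dj\in U$ for $0\le j\le2\ell$. On this range define $\varphi(j)=f(X_0-dj)+aj$. We have $|\varphi'(0)|\le1/16$ and $d^2\kappa\le\varphi''\le1.1d^2\kappa$. Hence
$$|\varphi'|\le\tfrac1{16}+17.6\bigl(2\sqrt{2\kappa}+32\kappa\bigr)<\tfrac18,$$
$$\varphi(0)-2\varphi(\ell)+\varphi(2\ell)\ge d^2\ell^2\kappa\ge2.$$

Thus the sequence $\varphi(0),\varphi(1),\dots,\varphi(2\ell)$ has steps shorter than $1/8$, and two of its terms differ by at least $1$. If no term had fractional part in $(7/8,1)$, the sequence would stay in a single interval $[i,i+7/8]$ with $i\in\mathbb Z$, which is impossible.

So some $X=X_0-dj$ has $f(X)$ with fractional part in $(7/8,1)$. For $Y=\lceil f(X)\rceil$ we get $0<XY-N<X/8\le A/8$. ∎

### Proof of Theorem 4

Write $\xi=A\operatorname{ulp}_p(\xi)$ and $\eta=B\operatorname{ulp}_p(\eta)$, with $A,B\in[2^{p-1},2^p)$. Put
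$$g=\operatorname{ulp}_p(\xi)\operatorname{ulp}_p(\eta),\qquad t=\xi\eta=ABg,\qquad v=t+\omega.$$
The hypothesis on the exponents says that $g\le L$. We distinguish two cases, according to the amount of cancellation.

*Case $|v|\ge t/2$.* Here $2^{-p}|v|\ge2^{-p-1}ABg\ge Ag/4$. By Lemma 4, $J-\omega$ contains an open interval of length $Ag/4$ whose closure contains $t$. Write it as $(2gN,\,2g(N+A/8))$. Then $N$ satisfies the hypothesis of Lemma 5. With $X,Y$ from that lemma, put
$$x=X\operatorname{ulp}_p(\xi),\qquad y=2Y\operatorname{ulp}_p(\eta),\qquad w=\omega.$$
By construction, $xy+w\in J$. Moreover,
$$0\le1-x/\xi\le12\cdot2^{-p/2},\qquad|xy/t-1|\le2^{-p-1}.$$
These inequalities give $|y/\eta-1|\le13\cdot2^{-p/2}$, so (3) holds. They also give $0<X<2^p$ and $0<Y<2^p$, so $x,y\in\mathbb F_p$.

*Case $|v|<t/2$.* Here $|\omega|>t/2$. Since $g\le L$, the point $\mu\in J$ is a multiple of $g$. If $v=\mu$, put $v'=\mu$. Otherwise let $v'$ be the first multiple of $g$ strictly beyond $v$ in the direction of $\mu$. Since $J$ is an interval and $v\in\overline J$, we have $v'\in J$ and $|v'-v|\le g$.

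Let $H=3\cdot2^{2(p+1)/3}<4.8\cdot2^{2p/3}$. Corollary 1, applied at $(A-H,B-H)$, gives integers
$$X\in[A-2H,A],\qquad Y\in[B-2H,B],\qquad XY\equiv v'/g\pmod{2^{p+1}}.$$
Put
$$x=X\operatorname{ulp}_p(\xi),\qquad y=Y\operatorname{ulp}_p(\eta),\qquad w=v'-xy.$$
Both $x/\xi$ and $y/\eta$ lie in $[1-19.2\cdot2^{-p/3},1]$. In particular $0<X,Y<2^p$, so $x,y\in\mathbb F_p$.

The number $w$ is a multiple of $2^{p+1}g$, and
$$|w|\le t/2+g+t<2t<2^{2p+1}g.$$
Hence $w\in\mathbb F_p$, and $(x,y,w)$ is a solution. Finally, since $g\le2^{2-2p}t$,
$$|w-\omega|\le|v'-v|+(t-xy)\le g+38.4\cdot2^{-p/3}t\le40\cdot2^{-p/3}t\le\varepsilon|\omega|.\qquad∎$$

## References

Agrawal, M., N. Kayal, N. Saxena. 2004. PRIMES is in P. *Annals of Mathematics* 160, 781–793.

Andrlon, M. 2023. Finding normal binary floating-point factors efficiently. *Journal of Automated Reasoning* 67(1).

Andrlon, M., P. Schachte, H. Søndergaard, P. J. Stuckey. 2019. Optimal bounds for floating-point addition in constant time. *Proc. 26th IEEE Symposium on Computer Arithmetic*.

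Bagnara, R., A. Bagnara, F. Biselli, M. Chiari, R. Gori. 2022. Correct approximation of IEEE 754 floating-point arithmetic for program verification. *Constraints* 27. arXiv:1903.06119.

Bagnara, R., M. Carlier, R. Gori, A. Gotlieb. 2016. Exploiting binary floating-point representations for constraint propagation. *INFORMS Journal on Computing* 28(1). Unabridged version: arXiv:1308.3847.

Bambah, R. P., S. Chowla. 1947. On numbers which can be expressed as a sum of two squares. *Proc. National Institute of Sciences of India* 13, 101–103.

Gallois-Wong, D., S. Boldo, P. Cuoq. 2020. Optimal inverse projection of floating-point addition. *Numerical Algorithms* 83.

Ingham, A. E. 1937. On the difference between consecutive primes. *Quarterly Journal of Mathematics* 8, 255–266.

Karp, R. M. 1972. Reducibility among combinatorial problems. *Complexity of Computer Computations*, Plenum, 85–103.

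Marre, B., C. Michel. 2010. Improving the floating point addition and subtraction constraints. *Proc. CP 2010*, LNCS 6308.

Parks, M. 2000. Number-theoretic test generation for directed rounding. *IEEE Transactions on Computers* 49(7).

Shparlinski, I. E. 2012. Modular hyperbolas. *Japanese Journal of Mathematics* 7. arXiv:1103.2879.

Ziv, A., M. Aharoni, S. Asaf. 2003. Solving range constraints for binary floating-point instructions. *Proc. 16th IEEE Symposium on Computer Arithmetic*.
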